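\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\E{\mathsf E}
\def\P{\mathsf P}
\def\R{\mathbb R}
\def\W{\mathcal W}
\def\F{\mathcal F}
\def\cP{\mathcal P}
\def\cL{\mathcal L}
\def\cS{\mathcal S}
\def\cH{\mathcal H}
\def\one{\mathbf 1}

\title[Sensitivity for non-smooth McKean--Vlasov SDEs]{First and second order sensitivity to the initial distribution for non-smooth McKean--Vlasov SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the worst value of a functional of the terminal law of a McKean--Vlasov SDE when the initial law ranges over a small Wasserstein ball. De Feo, Federico, Gozzi \& Touzi computed its derivative at radius zero for the quadratic ball and $C^{1,1}$ coefficients. We prove their formula for every order $p>1$, with coefficients that are Lipschitz for the $p$-Wasserstein distance and with possibly degenerate noise. No derivative in a space variable is assumed. We require that the data have a flat first order expansion in the measure, and that the noise be non-degenerate on the singular part of the initial law. This covers all Lipschitz interaction kernels when the initial law has a density. Neither requirement can be dropped, and the result fails for H\"older kernels. For $p=1$ and Lipschitz flat derivatives we obtain a different, nonlocal formula. For $p=2$ and $C^{1,1}$ data, under the same requirements on the first derivatives and a third moment condition, we find the second order term. When the first order term vanishes, it is the larger of a Hessian term and a nonlocal term.
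\end{abstract}
\maketitle

\section{Introduction}

In distributionally robust optimization (DRO), a criterion $g(\mu_0)$ is replaced by its largest value over a neighborhood of the reference law $\mu_0$. For Wasserstein neighborhoods, the duality theory was developed by Mohajerin Esfahani \& Kuhn \cite{EK}, Blanchet \& Murthy \cite{BM} and Gao \& Kleywegt \cite{GK}. The derivative of the robust value at radius zero was computed by Bartl, Drapeau, Ob\l\'oj \& Wiesel \cite{BDOW}.

De Feo, Federico, Gozzi \& Touzi \cite{FFGT} took up the case $g(\mu_0)=\phi(\mu_T)$, where $\mu_T$ is the law at time $T$ of the solution $X$ of a McKean--Vlasov SDE started from $\xi\sim\mu_0$. Let $\Phi_p(r)$ be the supremum of $g$ over the $p$-Wasserstein ball of radius $r$. Their main theorem \cite[Theorem 3.8]{FFGT} states that
\begin{equation}\label{source}
\Phi_2'(0)=\big\|(D_\xi X_T)^*\,\partial_\mu\phi(\mu_T,X_T)\big\|_{L^2}.
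\end{equation}
It requires coefficients with bounded Lipschitz first derivatives, and a criterion with uniformly continuous Lions derivative. This is a full derivative more than is needed to solve the equation. In the systemic risk model of Carmona, Fouque \& Sun \cite{CFS}, it excludes distinct borrowing and lending rates, capped volatilities and shortfall criteria. We improve this theorem in three ways.

\smallskip
(a) Formula \eqref{source} holds for each $p>1$, with the conjugate norm, for coefficients that are Lipschitz in the state and in the $p$-Wasserstein distance (Theorem \ref{main}(i)). We assume a flat expansion of the data in the measure variable, and non-degeneracy of the noise on the singular part of $\mu_0$. If $\mu_0$ has a density, the noise is arbitrary and may vanish. The theorem also holds for every $\mu_0$ when the data are differentiable, so it contains \eqref{source}. Remark \ref{sharp} shows that $\Phi_2'(0)$ may fail to exist if either assumption is removed, or if a Lipschitz kernel is replaced by a H\"older one.

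(b) For $p=1$, if in addition the flat derivative of the coefficients is Lipschitz, the sensitivity is the largest difference quotient of an explicit function $U$ based at a point of the support of $\mu_0$ (Theorem \ref{main}(ii)).

(c) For $p=2$, coefficients as in \cite{FFGT} and a criterion with Lipschitz Lions derivative, we find the term of order $r^2$ (Theorem \ref{second}). The two assumptions in (a) are now imposed on the first derivatives of the data, and no second space derivative is assumed. If $\Phi_2'(0)>0$, a third moment of $\mu_0$ suffices. If $\Phi_2'(0)=0$, no extra moment is needed, and the Hessian alone does not determine the answer.

\smallskip
The proof in \cite{FFGT} uses the gradient process of Buckdahn, Li, Peng \& Rainer \cite{BLPR}. Bao, Ren \& Wang \cite{BRW} treat derivatives in the initial law for $C^1$ coefficients and general $p$, so the differentiable case of (a) is close to known results. Singular drifts and interactions are treated by Huang, Song \& Wang \cite{HSW}, Wang \cite{Wang} and Ren \cite{Ren}. Those works rely on non-degenerate noise, and they neither contain nor are contained in ours. For classical SDEs with Lipschitz coefficients, the use of absolute continuity to differentiate the flow is due to Bouleau \& Hirsch \cite{BH86,BH89}. For a static loss, absolute continuity is used to relax smoothness in \cite[Section 3.3]{BDOW}.

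For linear criteria, the nonlocal quantities in (b) and (c) come from the duality in \cite{BM,GK}; see Gotoh, Kim \& Lim \cite{GKL} for $p=1$. The closest result to (c) is due to Sauldubois \cite{Sau}. He expands the robust value of a nonlinear functional to second and higher order for general $p>1$, assuming continuous second derivatives, a concavity condition and a gradient bounded away from zero. We need none of these three conditions, but treat only the second order and $p=2$. A second order expansion with vanishing first order term, for a regret problem, appears in Fiechtner \& Blanchet \cite{FB}.

The difficulty in (a) is that every Wasserstein ball contains singular laws, at which $g$ need not be differentiable. One therefore cannot integrate a gradient along a segment as in \cite{FFGT}. We linearize along the reference solution only. The remainder need not be small in norm uniformly over the ball, but it tends to zero weakly, and this suffices.

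Section \ref{s2} sets up the framework. Section \ref{s3} states the differentiability results and derives the sensitivities from them. These results are proved in Section \ref{s4}, and Section \ref{s5} returns to systemic risk.

\section{The underlying framework}\label{s2}

\subsection{Basic notations}
Fix $p\in[1,\infty)$ with conjugate exponent $q$. We write $\|\cdot\|_k$ for the $L^k$ norm and $\P_Y$ for the law of $Y$. The set of laws on $\R^d$ with finite $p$-th moment is $\cP_p$, and $\W_k$ is the Wasserstein distance of order $k\in[1,\infty]$. A tilde denotes an independent copy, and $\tilde\E$ integrates over that copy only. Unless a measure is named, ``a.e.'', ``singular'' and ``absolutely continuous'' refer to Lebesgue measure. Constants $C$ may change from line to line.

\subsection{Derivatives in the Wasserstein space}

\begin{definition}\label{def}
(i) A map $F$ on $\cP_p$ is \emph{flat differentiable} at $\mu$ if
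\[
F(\nu)-F(\mu)=\int f\,d(\nu-\mu)+o\big(\W_p(\nu,\mu)\big)
\]
for some $f$ with $|f(y)-f(y')|\le C(1+|y|+|y'|)^{p-1}|y-y'|$. We write $f=\delta_\mu F(\mu,\cdot)$.

(ii) A map $F$ on $\R^n\times\cP_p$ is \emph{differentiable} at $(z,\mu)$ if there are $\partial_zF(z,\mu)$ and $\partial_\mu F(z,\mu,\cdot)\in L^q(\mu)$ such that, uniformly over all pairs $(X,Y)$ with $X\sim\mu$,
\begin{gather*}
F(z+h,\P_{X+Y})-F(z,\mu)=F'(z,\mu)[h,Y]+o(|h|+\|Y\|_p),\\
F'(z,\mu)[h,Y]:=\partial_zF(z,\mu)h+\E[\partial_\mu F(z,\mu,X)Y].
\end{gather*}
The variable $z$ may be absent. Random values of $z,h$ are substituted after the expectation is taken.

(iii) For $p=2$, as in \cite{FFGT}, $F\in C^1(\cP_2)$ means that
\[
F(\nu)-F(\mu)=\int_0^1\!\!\int\delta_\mu F(\mu+\lambda(\nu-\mu),y)\,(\nu-\mu)(dy)\,d\lambda,
\]
where $\delta_\mu F$ and $\partial_\mu F:=\partial_y\delta_\mu F$ are continuous and grow at most quadratically in $y$, locally uniformly in $\mu$. The class $C^{1,1}_b$ consists of the maps on $\R^d\times\cP_2$ that are $C^1$ in each variable, with $\partial_xF$ and $\partial_\mu F$ bounded and Lipschitz.
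\end{definition}

If $F$ is $L$-Lipschitz, then $|F'(z,\mu)[h,Y]|\le L(|h|+\|Y\|_p)$. We shall often use the following fact. Let $F$ be Lipschitz and differentiable at $(z,\mu)$ for $\P_V$-a.e.\ $z$. Let $(h_n)$ be a tight sequence of random vectors, $(Y_n)$ be bounded in $L^p$, and $r_n\downarrow0$. Then
\begin{equation}\label{prob}
\frac{F(V+r_nh_n,\P_{X+r_nY_n})-F(V,\mu)}{r_n}-F'(V,\mu)[h_n,Y_n]\longrightarrow0\quad\text{in probability.}
\end{equation}
Indeed, on $\{|h_n|\le M\}$ this quantity is bounded by a function of $V$ that tends to zero a.s. The same holds for functions of $z$ alone.

\subsection{The McKean--Vlasov equation}
Fix $T>0$ and $\mu_0\in\cP_p$. Let $\xi\sim\mu_0$, a uniform variable $\vartheta$ and an $m$-dimensional Brownian motion $B$ be independent. Let $(\F_t)$ be the augmented filtration they generate, with $\xi,\vartheta$ measurable at time $0$. Put $Z_t=(t,B_t)$. The spaces $\cS^k$ of continuous adapted processes and $\cH^k$ of progressive processes have norms $\|\sup_t|Y_t|\|_k$ and $\|(\int_0^T|\rho_t|^2dt)^{1/2}\|_k$.

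Throughout, $b=(b^0,b^1):\R^d\times\cP_p\to\R^d\times\R^{d\times m}$ satisfies
\begin{equation}\label{lip}
|b(x,\mu)-b(x',\mu')|\le L\big(|x-x'|+\W_p(\mu,\mu')\big).
\end{equation}
For $\xi'\in L^p(\F_0)$, let $X^{\xi'}\in\cS^p$ be the unique solution of
\[
X_t^{\xi'}=\xi'+\int_0^tb\big(X_s^{\xi'},\P_{X_s^{\xi'}}\big)\,dZ_s.
\]
We set $X:=X^\xi$ and $\mu_t:=\P_{X_t}$. The \emph{frozen equation} is
\begin{equation}\label{frozen}
\bar X^x_t=x+\int_0^tb(\bar X^x_s,\mu_s)\,dZ_s.
\end{equation}
Given $\F_0$, the process $X$ has the law of $\bar X^x$ with $x=\xi$.

We recall the standard estimates. Let $Y\in\cS^p$ satisfy $Y_t=\eta+\int_0^ta_s\,dZ_s$, where $|a_t|\le C(|Y_t|+\|Y_t\|_p)+|\rho_t|$. Then, for $p\le k<\infty$,
\begin{align}
\|Y\|_{\cS^k}&\le C_k\big(\|\eta\|_k+\|\rho\|_{\cH^k}\big),\label{stab}\\
\E\big[\sup\nolimits_t|Y_t|^k\,\big|\,\F_0\big]^{1/k}&\le C_k\big(|\eta|+\|\eta\|_p+\|\rho\|_\infty\big).\label{cond}
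\end{align}
The Burkholder--Davis--Gundy inequality on short time intervals gives \eqref{stab} for $k=p$. The term $\|Y_t\|_p$ is then controlled, and the same argument with stopping, conditionally on $\F_0$, gives the rest. The corresponding contraction argument gives existence and uniqueness for all the SDEs with Lipschitz coefficients used below. In particular, $\|X^{\xi'}-X\|_{\cS^p}\le C\|\xi'-\xi\|_p$.

\section{Sensitivity of functionals for non-smooth McKean--Vlasov SDEs}\label{s3}

Given $\phi:\cP_p\to\R$, put $G(\xi')=g(\P_{\xi'}):=\phi(\P_{X_T^{\xi'}})$. For $\bar p\in[p,\infty]$, let
\[
\Phi_{\bar p}(r):=\sup_{\W_{\bar p}(\nu,\mu_0)\le r}g(\nu)=\sup\big\{G(\xi+\eta):\ \eta\in L^{\bar p}(\F_0),\ \|\eta\|_{\bar p}\le r\big\}.
\]
The two suprema agree because $\vartheta$ allows us to realize any coupling with first coordinate $\xi$.

\subsection{First order sensitivity}
We work under one of two alternative assumptions.

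\begin{assumption}\label{A}
(i) The matrix $b^1(x,\mu_0)$ has rank $d$ for almost every $x$ with respect to the singular part of $\mu_0$.

(ii) The map $b(x,\cdot)$ is flat differentiable at $\mu_t$ for all $x\in\R^d$ and $t\in(0,T]$, and $\phi$ is flat differentiable at $\mu_T$.
\end{assumption}

\begin{assumption}\label{B}
The map $b$ is differentiable at $(x,\mu_t)$ for all $x\in\R^d$ and $t\in(0,T]$, and $\phi$ is differentiable at $\mu_T$.
\end{assumption}

Assumption \ref{A}(i) is void when $\mu_0$ has a density. It is used only to ensure that $\mu_t$ is absolutely continuous for $t\in(0,T]$ (Lemma \ref{ac}), and may be replaced by that property.

\begin{example}\label{exsource}
The hypotheses of \cite[Theorem 3.8]{FFGT} imply \eqref{lip} and Assumption \ref{B}, with $p=2$ and for every $\mu_0$. There $b\in C_b^{1,1}$, which gives \eqref{lip}. Moreover $F=\phi$ and $F=b(x,\cdot)$ belong to $C^1(\cP_2)$, the function $\partial_\mu F(\mu,\cdot)$ is uniformly continuous, and $\sup_y|\partial_\mu F(\nu,y)-\partial_\mu F(\mu,y)|\le\varpi(\W_2(\nu,\mu))$ for a modulus $\varpi$. Thus $\partial_\mu F(\mu,\cdot)$ grows at most linearly, and the remainder in Definition \ref{def}(i) is at most $\varpi(\W_2(\nu,\mu))\W_1(\nu,\mu)$. By Lemma \ref{flat} below, $F$ is differentiable. Joint differentiability of $b$ follows from the continuity of $\partial_xb$.
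\end{example}

\begin{example}\label{exkernel}
Let $K$ be any Lipschitz function on $(\R^d)^n$. Then $F(\mu)=\int K\,d\mu^{\otimes n}$ is flat differentiable at every absolutely continuous $\mu$, for every $p\ge1$.

To see this, let $f(y)$ be the sum over $i$ of the integrals of $K$ against $\mu^{\otimes(n-1)}$ with the $i$-th variable fixed at $y$. Let $r=\W_1(\nu,\mu)>0$, and let $(V_i,V_i+rH_i)$, $i\le n$, be independent optimal couplings of $\mu$ and $\nu$, so that $\E|H_i|=1$. The remainder in Definition \ref{def}(i) is the expectation of
\[
R=K(V+rH)-K(V)-\sum_i\big[K(V+rH^{(i)})-K(V)\big],
\]
where $H^{(i)}$ retains only the $i$-th block of $H$. By Rademacher's theorem and \eqref{prob}, $R/r\to0$ in probability as $r\to0$. Compare $K(V+rH)$ with $K(V+rH^{(i)})$ for the index $i$ maximizing $|H_i|$. This gives $|R|/r\le C\sum_{i\ne j}(|H_i||H_j|)^{1/2}$, which is bounded in $L^2$. Hence $\E R=o(r)$.

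Consequently, Assumption \ref{A}(i) implies Assumption \ref{A}(ii) for
\[
b(x,\mu)=\Psi\Big(x,\int K(x,\cdot)\,d\mu^{\otimes n}\Big),\qquad \phi(\mu)=\Psi_0\Big(\int K_0\,d\mu^{\otimes n}\Big),
\]
whenever $K,K_0,\Psi$ are Lipschitz and $\Psi(x,\cdot)$, $\Psi_0$ are differentiable.
\end{example}

When flat derivatives exist, we write
\[
\beta_t(x,y):=\delta_\mu b(x,\mu_t,y)-\delta_\mu b(x,\mu_t,0),\qquad f:=\delta_\mu\phi(\mu_T,\cdot).
\]
For $p=1$ we need slightly more than Assumption \ref{A}. The extra condition holds in Example \ref{exkernel} when $\Psi(x,z)=z$.

\begin{assumption}\label{A1}
We have $p=1$, Assumption \ref{A} holds, and $\beta_t$ is Lipschitz on $\R^{2d}$, uniformly in $t\in(0,T]$.
\end{assumption}

In each case of the next theorem, we show in Subsection \ref{coeff} that
\[
\cL_tY:=\partial_xb(X_t,\mu_t)Y+\tilde\E\big[\partial_\mu b(X_t,\mu_t,\tilde X_t)\tilde Y\big],\qquad\gamma:=\partial_\mu\phi(\mu_T,X_T)\in L^q
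\]
are well defined, and that $|\cL_tY|\le C(|Y|+\|Y\|_p)$. Under Assumption \ref{A}, $\partial_\mu b=\partial_y\beta_t$ and $\partial_\mu\phi=\nabla f$. Let $\Gamma(\eta,\rho)$ be the solution of
\begin{equation}\label{linear}
Y_t=\eta+\int_0^t(\cL_sY_s+\rho_s)\,dZ_s.
\end{equation}
By \eqref{stab}, $\Gamma:L^p(\F_0)\times\cH^p\to\cS^p$ is linear and bounded. We define
\[
D_\xi X_T\,\eta:=\Gamma_T(\eta,0),\qquad\zeta:=(D_\xi X_T)^*\gamma\in L^q(\F_0),\qquad\ell(\rho):=\E[\gamma\cdot\Gamma_T(0,\rho)].
\]
Under Assumption \ref{A1}, and under Assumption \ref{C} below, we also set
\begin{equation}\label{U}
U(x):=\E f(\bar X_T^x)+\ell(A^x),\qquad A^x_t:=\tilde\E\big[\beta_t(X_t,\tilde{\bar X}^x_t)\big].
\end{equation}
The first term is the direct contribution of a particle started at $x$. The second is the response of the population to that particle.

\begin{theorem}\label{diff}
{\rm(i)} Let $p>1$, and let Assumption \ref{A} or Assumption \ref{B} hold. Then the map $\xi'\mapsto X_T^{\xi'}$ from $L^p(\F_0)$ to $L^p(\F_T)$ has Gateaux derivative $D_\xi X_T$ at $\xi$, and
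\[
G(\xi+\eta)=G(\xi)+\E[\zeta\cdot\eta]+o(\|\eta\|_p).
\]
{\rm(ii)} Let Assumption \ref{A1} hold. Then $U$ is Lipschitz, and
\[
G(\xi+\eta)=G(\xi)+\E[U(\xi+\eta)-U(\xi)]+o(\|\eta\|_1).
\]
\end{theorem}

The proof is given in Subsection \ref{pfdiff}. For $j=1,2$, define
\[
\kappa_j:=\sup_{x\in\operatorname{supp}\mu_0}\ \sup_{y\ne x}\frac{(U(y)-U(x))^+}{|y-x|^j}\in[0,\infty].
\]

\begin{lemma}\label{jump}
Let $U$ be continuous with $U(\xi)$ integrable. If $\kappa_j<\infty$, then $\E[U(\xi+\eta)-U(\xi)]\le\kappa_j\|\eta\|_j^j$ for all $\eta\in L^j$. If $0<c<\kappa_j$, there exist $h\in\R^d\setminus\{0\}$ and, for all small $r$, events $E_r\in\F_0$ such that
\[
\|h\one_{E_r}\|_j=r,\qquad\E[U(\xi+h\one_{E_r})-U(\xi)]\ge cr^j.
\]
\end{lemma}

\begin{proof}
The first claim holds because $\xi\in\operatorname{supp}\mu_0$ a.s. For the second, continuity gives $h\neq0$ and an open set $O$ with $\mu_0(O)>0$ on which $U(\cdot+h)-U\ge c|h|^j$. Using $\vartheta$, choose $E_r\subset\{\xi\in O\}$ of probability $(r/|h|)^j$.
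\end{proof}

We now come to the first main result.

\begin{theorem}\label{main}
{\rm(i)} Let $p>1$, and let Assumption \ref{A} or Assumption \ref{B} hold. For every $\bar p\in[p,\infty]$, with conjugate exponent $\bar q$, the function $\Phi_{\bar p}$ is differentiable at $0$ and
\[
\Phi_{\bar p}'(0)=\big\|(D_\xi X_T)^*\,\partial_\mu\phi(\mu_T,X_T)\big\|_{\bar q}.
\]
{\rm(ii)} Under Assumption \ref{A1}, $\Phi_1$ is differentiable at $0$ and $\Phi_1'(0)=\kappa_1$.
\end{theorem}

\begin{proof}
Since $\|\eta\|_p\le\|\eta\|_{\bar p}$, Theorem \ref{diff}(i) gives
\[
\Phi_{\bar p}(r)-G(\xi)=\sup_{\|\eta\|_{\bar p}\le r}\E[\zeta\cdot\eta]+o(r)=r\|\zeta\|_{\bar q}+o(r).
\]
Part (ii) follows in the same way from Theorem \ref{diff}(ii), Lemma \ref{jump} and $\Phi_1(r)\ge G(\xi)$.
\end{proof}

\subsection{Second order sensitivity}

\begin{assumption}\label{C}
We have $p=2$, $b\in C_b^{1,1}$, and $\phi\in C^1(\cP_2)$ with $\partial_\mu\phi$ Lipschitz. Regard $\partial_xb$, $\partial_\mu b$ and $\partial_\mu\phi$ as functions $F(z,\mu)$, where $z$ is $x$, $(x,y)$ and $y$ respectively. One of the following holds, with $t\in(0,T]$ for the first two functions and $t=T$ for the third.
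\begin{itemize}
\item[(a)] Assumption \ref{A}(i) holds, and each $F(z,\cdot)$ is flat differentiable at $\mu_t$, for all $z$.
\item[(b)] Each $F$ is differentiable at $(z,\mu_t)$, for all $z$.
\end{itemize}
\end{assumption}

For instance, the regularity required of $b$ in (a) holds for $b(x,\mu)=\int K(x,y)\mu(dy)$ whenever $\nabla K$ is bounded and Lipschitz.

By Subsection \ref{coeff}, the three functions are a.s.\ differentiable along the reference solution. For bounded $\eta$ and $Y=\Gamma(\eta,0)$, we may therefore define
\begin{align*}
S_t(\eta)&:=(\partial_xb)'(X_t,\mu_t)[Y_t,Y_t]\,Y_t+\tilde\E\Big[(\partial_\mu b)'\big((X_t,\tilde X_t),\mu_t\big)\big[(Y_t,\tilde Y_t),Y_t\big]\,\tilde Y_t\Big],\\
Q(\eta)&:=\E\big[(\partial_\mu\phi)'(X_T,\mu_T)[Y_T,Y_T]\cdot Y_T\big]+\ell(S(\eta)).
\end{align*}
Then $Q$ is a quadratic form on $L^\infty(\F_0)$. Put
\[
\Lambda:=\sup\{Q(\eta):\ \eta\in L^\infty(\F_0),\ \|\eta\|_2\le1\}\in[0,\infty].
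\]
Let $w\equiv1$ if $\partial_\mu\phi(\mu_T,\cdot)$ is bounded, and $w(x)=1+|x|$ otherwise. Finally, write $\eta^M:=\eta\one_{\{|\eta|\le M\}}$ and $\eta_M:=\eta-\eta^M$.

\begin{theorem}\label{diff2}
Let Assumption \ref{C} hold.

{\rm(i)} The map $G$ is Fr\'echet differentiable at every $\xi'\in L^2(\F_0)$, with gradient $v^{\xi'}(\xi')$ for a Borel map $v^{\xi'}:\R^d\to\R^d$. We have $v^\xi=\nabla U$, $|\nabla U|\le Cw$, and
\begin{equation}\label{field}
|v^{\xi'}(x')-\nabla U(x)|\le C\Big(w(x)\,(1\wedge|x'-x|)+|x'-x|+w(x)\|\xi'-\xi\|_2\Big).
\end{equation}

{\rm(ii)} For every $M$, as $r\downarrow0$ and uniformly over $\|\eta\|_\infty\le M$,
\[
T_r(\eta):=r^{-2}\big(G(\xi+r\eta)-G(\xi)-r\E[\zeta\cdot\eta]\big)\longrightarrow\tfrac12Q(\eta).
\]
\end{theorem}

The proof is given in Subsection \ref{pfdiff2}. It leads to the second main result.

\begin{theorem}\label{second}
Let Assumption \ref{C} hold.

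{\rm(i)} Suppose that $\zeta\ne0$, and that $\mu_0\in\cP_3$ or $\partial_\mu\phi(\mu_T,\cdot)$ is bounded. Let $e=\zeta/\|\zeta\|_2$. Then the limit $Q(e):=\lim_{M\to\infty}Q(e^M)$ exists in $\R$, and
\[
\Phi_2(r)=\phi(\mu_T)+r\|\zeta\|_2+\tfrac12r^2Q(e)+o(r^2).
\]

{\rm(ii)} Suppose that $\zeta=0$. Then, in $[0,\infty]$,
\[
\lim_{r\downarrow0}\frac{\Phi_2(r)-\phi(\mu_T)}{r^2}=\max\Big\{\frac\Lambda2,\ \kappa_2\Big\}.
\]
\end{theorem}

\begin{proof}
We take $r\le1$ and write $w$ for $w(\xi)$. By Theorem \ref{diff2}(i), $\zeta=\nabla U(\xi)$, so $|\zeta|\le Cw$.

\emph{Step 1.} We first separate small and large displacements. Let $\|\eta\|_2\le1$ and $\xi^s=\xi+r\eta^M+sr\eta_M$, for $s\in[0,1]$. Then $\|\xi^s-\xi\|_2\le r$ and
\begin{equation}\label{tail0}
G(\xi+r\eta)-G(\xi+r\eta^M)=r\int_0^1\E\big[v^{\xi^s}(\xi+sr\eta)\cdot\eta_M\big]ds.
\end{equation}
By \eqref{field} with $x'=x$, we have $|v^{\xi^s}-\nabla U|(\xi+sr\eta)\le Cr(w+r|\eta|)$. Let $\varepsilon_M$ be the supremum of $\|w\one_E\|_2$ over events with $\P(E)\le M^{-2}$, so that $\varepsilon_M\to0$. Since $\E[w|\eta_M|]\le\varepsilon_M$,
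\begin{equation}\label{tail}
\big|G(\xi+r\eta)-G(\xi+r\eta^M)-\E[U(\xi+r\eta_M)-U(\xi)]\big|\le Cr^2(\varepsilon_M+r).
\end{equation}

\emph{Step 2.} We prove (ii). Suppose first that $\Lambda$ and $\kappa_2$ are finite, and fix $M$. By \eqref{tail}, Theorem \ref{diff2}(ii) and Lemma \ref{jump}, uniformly over $\|\eta\|_2\le1$,
\[
\frac{G(\xi+r\eta)-G(\xi)}{r^2}\le\frac\Lambda2\|\eta^M\|_2^2+\kappa_2\|\eta_M\|_2^2+C\varepsilon_M+o(1).
\]
We have $\|\eta^M\|_2^2+\|\eta_M\|_2^2\le1$. Letting $r\to0$ and then $M\to\infty$ gives the upper bound.

In all cases, the lower limit is at least $\Lambda/2\ge0$ by Theorem \ref{diff2}(ii). If $0<c<\kappa_2$, apply \eqref{tail} to $\eta=r^{-1}h\one_{E_r}$, with $h$ and $E_r$ from Lemma \ref{jump}. For fixed $M$ and small $r$ we have $\eta^M=0$, so the lower limit is at least $c-C\varepsilon_M$. Let $M\to\infty$ and $c\uparrow\kappa_2$.

\emph{Step 3.} Under the hypotheses of (i), which give $w\in L^3$, we show that $\Phi_2(r)=G(\xi+re)+o(r^2)$. Let $\|\eta\|_2\le1$, $\theta=\eta-e$, and now $\xi^s=\xi+r(e+s\theta)$. Then $\|\xi^s-\xi\|_2\le r$ and
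\[
\E[\zeta\cdot\theta]=\|\zeta\|_2\big(\E[e\cdot\eta]-1\big)\le-\tfrac12\|\zeta\|_2\|\theta\|_2^2.
\]
Put $a_r=w(1\wedge rw)$. We have $rw\le a_r$ and, for $\varepsilon\in(0,1)$,
\[
w(1\wedge r|\theta|)\le\varepsilon|\theta|+w\one_{\{rw>\varepsilon\}}\le\varepsilon|\theta|+a_r/\varepsilon.
\]
Since $|e|\le Cw$, \eqref{field} yields $|v^{\xi^s}(\xi^s)-\zeta|\le C(\varepsilon+r)|\theta|+Ca_r/\varepsilon$. Fix $\varepsilon$ so that $C(\varepsilon+r)\le\|\zeta\|_2/4$ for all $r\le\varepsilon$. Integrating over $s$, we get
\[
G(\xi+r\eta)-G(\xi+re)\le r\Big(-\tfrac14\|\zeta\|_2\|\theta\|_2^2+C\|a_r\|_2\|\theta\|_2\Big)\le Cr\|a_r\|_2^2.
\]
By dominated convergence, $r\|a_r\|_2^2=r^2\,\E[w^3\min\{rw,(rw)^{-1}\}]=o(r^2)$.

\emph{Step 4.} By \eqref{tail0} with $\eta=e$, and \eqref{field},
\[
\sup_{0<r\le1}|T_r(e)-T_r(e^M)|\le C\,\E\big[w^3\one_{\{|e|>M\}}\big]\longrightarrow0\qquad(M\to\infty).
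\]
For each $M$, $T_r(e^M)\to Q(e^M)/2$. Hence $Q(e^M)$ converges and $T_r(e)\to Q(e)/2$. With Step 3, this proves (i).
\end{proof}

\begin{example}
Either term in Theorem \ref{second}(ii) can be the larger. Take $d=1$, $b=0$, $\mu_0=\delta_0$ and $\phi(\mu)=c_1(\int y\,\mu(dy))^2+c_2\int(1-\cos y)^2\mu(dy)$, with $c_1,c_2\ge0$. Assumption \ref{C}(b) holds and $\zeta=0$. We find $\Lambda/2=c_1$ and $\kappa_2=c_2\sup_{y\ne0}(1-\cos y)^2/y^2$.
\end{example}

\section{Differentiability with respect to the initial datum}\label{s4}

\subsection{Absolute continuity of the reference flow}
The next lemma is essentially due to Bouleau \& Hirsch \cite{BH86,BH89}. We use the following case of their density theorem; see \cite{BH86} or \cite[Theorem 2.3.1]{Nua}. Consider an SDE in $\R^d$ with deterministic initial point, whose coefficients are Lipschitz and of linear growth in space, uniformly in time. If a.s.\ its diffusion matrix has rank $d$ along the solution for all small times, then the solution has a density at every positive time.

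\begin{lemma}\label{ac}
Under Assumption \ref{A}(i), $\mu_t$ is absolutely continuous for every $t\in(0,T]$.
\end{lemma}

\begin{proof}
Let $N$ be a Borel null set. We have $\mu_t(N)=\int\P(\bar X^x_t\in N)\mu_0(dx)$. If $b^1(x,\mu_0)$ has rank $d$, the integrand vanishes by the theorem just quoted, since $s\mapsto b^1(\bar X_s^x,\mu_s)$ is continuous. It remains to show that the integrand vanishes for a.e.\ $x$.

Mollify $b(\cdot,\mu_s)$ at scale $\varepsilon$, and let $\bar X^{\varepsilon,x}$ solve the resulting version of \eqref{frozen}. The new coefficients have bounded space derivatives of every positive order. Hence $x\mapsto\bar X_t^{\varepsilon,x}$ has a version that is a $C^1$ diffeomorphism \cite[Theorem 4.6.5]{Kun}. By It\^o's formula, its Jacobian determinant is $\Theta^x=\exp(\int_0^ta_s\,dZ_s)$, where $a$ is a polynomial in the first derivatives of the coefficients. Thus $a$ is bounded, and $\E[1/\Theta^x]\le C$, uniformly in $x$ and $\varepsilon$. For an open set $O$, the Cauchy--Schwarz inequality and a change of variables give
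\[
\int_{|x|\le R}\P(\bar X_t^{\varepsilon,x}\in O)\,dx\le C_R\Big(\E\int\one_O(\bar X_t^{\varepsilon,x})\,\Theta^x\,dx\Big)^{1/2}=C_R|O|^{1/2}.
\]
As $\varepsilon\to0$, $\bar X_t^{\varepsilon,x}\to\bar X_t^x$ in probability by \eqref{stab}. Since $O$ is open, Fatou's lemma gives the same bound for $\bar X^x_t$. Take $O\supset N$ of arbitrarily small measure.
\end{proof}

\subsection{Derivatives of the coefficients}\label{coeff}

\begin{lemma}\label{flat}
Let $p>1$. Suppose that $F$ is flat differentiable at $\mu$, and that $f=\delta_\mu F(\mu,\cdot)$ is differentiable $\mu$-a.e. Then $F$ is differentiable at $\mu$, with $\partial_\mu F(\mu,\cdot)=\nabla f$.
\end{lemma}

\begin{proof}
Let $R(x,h)=f(x+h)-f(x)-\nabla f(x)h$ and $u(x)=(1+|x|)^{p-1}$, so that $u\in L^q(\mu)$. Then $|R(x,h)|\le C(u(x)+|h|^{p-1})|h|$. By dominated convergence, $\omega_\delta(x):=\sup_{0<|h|\le\delta}|R(x,h)|/|h|$ tends to $0$ in $L^q(\mu)$ as $\delta\to0$. For any pair $(V,Y)$ with $V\sim\mu$,
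\[
\E|R(V,Y)|\le\|Y\|_p\Big(\|\omega_\delta(V)\|_q+C\|u(V)\one_{\{|Y|>\delta\}}\|_q+C\|Y\|_p^{p-1}\Big).
\]
For fixed $\delta$, the last two terms tend to $0$ with $\|Y\|_p$, uniformly in the pair. Thus $\E|R(V,Y)|=o(\|Y\|_p)$. We conclude using $\W_p(\P_{V+Y},\mu)\le\|Y\|_p$.
\end{proof}

We pass from separate to joint differentiability by the density point argument familiar from the theorems of Rademacher and Stepanov \cite[\S3.1]{Fed}.

\begin{lemma}\label{joint}
Let $E$ be a separable Banach space and $F:\R^n\times E\to\R$ be Lipschitz. Suppose that each $F(z,\cdot)$ has a Fr\'echet derivative $D(z)$ at $0$, and that all $D(z)$ lie in one separable subspace of $E^*$. Then $F$ is Fr\'echet differentiable at $(z,0)$ for a.e.\ $z$.
\end{lemma}

\begin{proof}
Each map $z\mapsto D(z)Y$ is a pointwise limit of continuous functions. By separability, $D$ is Borel, and so are the functions
\[
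\omega_j(z):=\sup_{0<\|Y\|\le1/j}\frac{|F(z,Y)-F(z,0)-D(z)Y|}{\|Y\|}.
\]
By the theorems of Egorov and Lusin, $\R^n$ is covered, up to a null set, by countably many compact sets $S$ on which $D$ is continuous and $\omega_j\to0$ uniformly. Almost every $z$ is a density point of such a set $S$ and a point of differentiability of $F(\cdot,0)$. Fix such a $z$. For small $h$, choose $z'\in S$ with $|z'-z-h|=o(|h|)$. Then
\begin{align*}
F(z+h,Y)&=F(z',Y)+o(|h|)=F(z',0)+D(z')Y+o(|h|+\|Y\|)\\
&=F(z,0)+\partial_zF(z,0)h+D(z)Y+o(|h|+\|Y\|).\qedhere
\end{align*}
\end{proof}

We apply this lemma componentwise to maps $(z,Y)\mapsto F(z,\P_{V+Y})$. Here $E$ is the space $L^p$ over $\R^d\times(0,1)$ with the measure $\mu_t\otimes du$, and $V$ is the first coordinate. Every joint law of $(V,Y)$ with $V\sim\mu_t$ and $Y\in L^p$ is realized on this space. If $p>1$, then $E^*$ is separable. With Rademacher's theorem, the three lemmas give the following statement.
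\begin{quote}
Let $p>1$, $t\in(0,T]$, and let Assumption \ref{A}(i) hold. If $F$ is Lipschitz on $\R^n\times\cP_p$ and every $F(z,\cdot)$ is flat differentiable at $\mu_t$, then $F$ is differentiable at $(z,\mu_t)$ for a.e.\ $z$.
\end{quote}
In this situation $X_t$ and $(X_t,\tilde X_t)$ have densities, so they avoid the exceptional sets a.s.

Consequently, in the setting of Theorem \ref{diff}(i), $b$ is a.s.\ differentiable at $(X_t,\mu_t)$ for each $t>0$. Also $\phi$ is differentiable at $\mu_T$, by assumption or by Lemma \ref{flat}. So $\cL_t$ and $\gamma$ are well defined. For $Y\in\cS^p$, the process $\cL_tY_t$ has a progressive version, because it is the limit of $n[b(X_t+Y_t/n,\P_{X_t+Y_t/n})-b(X_t,\mu_t)]$. The same reasoning applies to $S(\eta)$ and $Q(\eta)$ under Assumption \ref{C}.

Under Assumption \ref{A1}, $\beta_t(x,y)$ is Borel in $(t,x,y)$. Indeed, it is the limit as $\varepsilon\downarrow0$ of
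\[
\varepsilon^{-1}\big[b(x,(1-\varepsilon)\mu_t+\varepsilon\delta_y)-b(x,(1-\varepsilon)\mu_t+\varepsilon\delta_0)\big].
\]
The Lipschitz functions $b(\cdot,\mu_t)$, $\beta_t$ and $f$ are a.s.\ differentiable at $X_t$, $(X_t,\tilde X_t)$ and $X_T$ respectively. This defines $\cL_t$ and $\gamma$ for $p=1$.

\subsection{First derivative with respect to $\xi$}\label{pfdiff}

\begin{proof}[Proof of Theorem \ref{diff}]
\emph{Step 1.} We prove the Gateaux differentiability in (i). Fix $\eta$ and let $Y=\Gamma(\eta,0)$. Put
\[
\rho^r_t=r^{-1}\big[b(X_t+rY_t,\P_{X_t+rY_t})-b(X_t,\mu_t)\big]-\cL_tY_t.
\]
For each $t>0$, $\rho^r_t\to0$ a.s.\ as $r\to0$, and $|\rho^r_t|\le2L(|Y_t|+\|Y_t\|_p)$. So $\rho^r\to0$ in $\cH^p$. By \eqref{lip} and \eqref{stab},
\[
\|r^{-1}(X^{\xi+r\eta}-X)-Y\|_{\cS^p}\le C\|\rho^r\|_{\cH^p}\longrightarrow0.
\]

\emph{Step 2.} We prove the expansion in (i). Take arbitrary sequences $r_n\downarrow0$ and $\|\eta_n\|_p\le1$, and set
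\begin{equation}\label{seq}
\xi_n=\xi+r_n\eta_n,\qquad X^n=X^{\xi_n},\qquad\mu^n_t=\P_{X^n_t},\qquad\hat Y^n=(X^n-X)/r_n.
\end{equation}
Then $\hat Y^n$ is bounded in $\cS^p$, and
\begin{equation}\label{rho}
\hat Y^n=\Gamma(\eta_n,\rho^n),\qquad\rho^n_t:=r_n^{-1}\big[b(X^n_t,\mu^n_t)-b(X_t,\mu_t)\big]-\cL_t\hat Y^n_t.
\end{equation}
Since $|\rho^n_t|\le C(1+|\hat Y^n_t|)$, the sequence $\rho^n$ is bounded in $\cH^p$ and in $L^p(dt\otimes\P)$. By \eqref{prob}, it tends to $0$ in measure. As $p>1$, it tends to $0$ in $L^1(dt\otimes\P)$.

Now $\cH^p$ is a closed subspace of $L^p(\Omega;L^2(0,T))$, and bounded functions of $(t,\omega)$ are dense in the dual space $L^q(\Omega;L^2(0,T))$. Hence $\rho^n\to0$ weakly in $\cH^p$. In particular $\ell(\rho^n)\to0$. By the differentiability of $\phi$ at $\mu_T$,
\[
\frac{G(\xi_n)-G(\xi)}{r_n}=\E[\gamma\cdot\hat Y^n_T]+o(1)=\E[\zeta\cdot\eta_n]+\ell(\rho^n)+o(1).
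\]
This proves (i).

\emph{Step 3.} We turn to (ii). By \eqref{stab}, the maps $x\mapsto\bar X^x\in\cS^1$ and $x\mapsto A^x\in\cH^1$ are Lipschitz, and hence so is $U$. Keep the notation \eqref{seq}, with $p=1$. The sequence $\hat Y^n_t$ is tight but need not be uniformly integrable. We therefore linearize only the response to the change of law.

Let $\bar X^n$ solve the frozen equation \eqref{frozen} from $\xi_n$, and let $D^n=(X^n-\bar X^n)/r_n$. Since $\W_1(\mu^n_t,\mu_t)\le Cr_n$, \eqref{stab} shows that $D^n$ is bounded in every $\cS^k$. Set
\[
A^n_t:=r_n^{-1}\tilde\E\big[\beta_t(X_t,\tilde{\bar X}^n_t)-\beta_t(X_t,\tilde X_t)\big]=r_n^{-1}\int A^x_t\,(\P_{\xi_n}-\mu_0)(dx),
\]
which is bounded by a constant. Then $D^n=\Gamma(0,A^n+\bar\rho^n)$, where
\[
\bar\rho^n_t:=r_n^{-1}\big[b(X^n_t,\mu^n_t)-b(\bar X^n_t,\mu_t)\big]-\cL_tD^n_t-A^n_t,\qquad|\bar\rho^n_t|\le C(1+|D^n_t|).
\]
We claim that $\bar\rho^n_t\to0$ in probability for each $t>0$. The map
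\[
R_t(x,\nu):=b(x,\nu)-b(x,\mu_t)-\int\beta_t(x,\cdot)\,d(\nu-\mu_t)
\]
is Lipschitz on $\R^d\times\cP_1$, and is $o(\W_1(\nu,\mu_t))$ for each $x$. By Lemma \ref{joint} with $D=0$, we have $R_t(x+h,\nu)=o(|h|+\W_1(\nu,\mu_t))$ for a.e.\ $x$. Dropping the index $t$, we write
\[
\bar\rho^n=\frac{R(X^n,\mu^n)}{r_n}+\Big(\frac{b(X^n,\mu)-b(\bar X^n,\mu)}{r_n}-\partial_xb(X,\mu)D^n\Big)+\tilde\E[I^n],
\]
where
\[
I^n=\frac{\beta(X^n,\tilde X^n)-\beta(X,\tilde{\bar X}^n)}{r_n}-\frac{\beta(X^n,\tilde X)-\beta(X,\tilde X)}{r_n}-\partial_y\beta(X,\tilde X)\tilde D^n.
\]
The first two terms of $\bar\rho^n$ tend to $0$ in probability by \eqref{prob}. So does $I^n$, because the linear terms cancel when $\beta$ is expanded at $(X,\tilde X)$. Moreover $|I^n|\le C(|\hat Y^n|+|\tilde D^n|)$, so $I^n\one_{\{|\hat Y^n|\le M\}}\to0$ in $L^1$ for each $M$. By tightness of $\hat Y^n$, $\tilde\E[I^n]\to0$ in probability. This proves the claim, and it follows that $\bar\rho^n\to0$ in $\cH^2$.

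Similarly, $r_n^{-1}[f(X^n_T)-f(\bar X^n_T)]-\gamma\cdot D^n_T$ tends to $0$ in probability and is bounded by $C|D^n_T|$, so it tends to $0$ in $L^1$. The flat differentiability of $\phi$ now gives
\begin{align*}
G(\xi_n)-G(\xi)&=\E[f(\bar X^n_T)-f(X_T)]+r_n\E[\gamma\cdot D^n_T]+o(r_n)\\
&=\E[f(\bar X^n_T)-f(X_T)]+r_n\ell(A^n)+o(r_n)\\
&=\E[U(\xi_n)-U(\xi)]+o(r_n).\qedhere
\end{align*}
\end{proof}

\subsection{Second derivative with respect to $\xi$}\label{pfdiff2}

\begin{proof}[Proof of Theorem \ref{diff2}]
The proof of Theorem \ref{diff}(i) did not use $\vartheta$. By Example \ref{exsource}, it therefore applies at every $\xi'\in L^2(\F_0)$. In Steps 1 and 2, a prime marks the objects attached to $\xi'$, and $\delta:=\|\xi'-\xi\|_2$.

\emph{Step 1.} We construct $v^{\xi'}$, splitting the tangent process as in \cite{BLPR}. Let $J^x$ solve $J^x_t=I_d+\int_0^t\partial_xb(\bar X^x_s,\mu_s)J^x_s\,dZ_s$. It is the derivative of $x\mapsto\bar X^x$ in $\cS^2$. By \eqref{stab}, for all $k\geq2$,
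\begin{equation}\label{J}
\|J'^x\|_{\cS^k}\le C_k,\qquad\|\bar X'^{x'}-\bar X^x\|_{\cS^k}+\|J'^{x'}-J^x\|_{\cS^k}\le C_k(|x'-x|+\delta).
\end{equation}
Put $H^x_t:=\tilde\E[\partial_\mu b(X_t,\mu_t,\tilde{\bar X}^x_t)\tilde J^x_t]$. By uniqueness for \eqref{linear} and the independence of $B$ and $\F_0$,
\[
\Gamma'(\eta,0)=J'^x\big|_{x=\xi'}\,\eta+\Gamma'\Big(0,\int H'^xh\ \P_{(\xi',\eta)}(dx,dh)\Big).
\]
Pairing with $\gamma'$ at time $T$ shows that the gradient of $G$ at $\xi'$ is $v^{\xi'}(\xi')$, where
\begin{equation}\label{v}
v^{\xi'}(x)\cdot h:=\E\big[\partial_\mu\phi(\mu'_T,\bar X'^x_T)\cdot J'^x_Th\big]+\ell'(H'^xh).
\end{equation}
Since $f$ and $\beta_t(x,\cdot)$ have uniformly Lipschitz gradients, we may differentiate \eqref{U}, and we find $\nabla U=v^\xi$. We also have $|H'^x|\le C$ and $\|\partial_\mu\phi(\mu_T,\bar X^x_T)\|_2\le Cw(x)$. Hence $|\nabla U|\le Cw$.

\emph{Step 2.} We prove \eqref{field}. Let $|h|=1$. When $(\xi,x)$ is replaced by $(\xi',x')$, \eqref{J} shows that the first term of \eqref{v} changes by at most
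\[
C(|x'-x|+\delta)+Cw(x)\big(1\wedge(|x'-x|+\delta)\big).
\]
For the second term, let $R=\Gamma(0,H^xh)$ and $R'=\Gamma'(0,H'^{x'}h)$, both bounded in $\cS^2$. Then
\[
R'-R=\Gamma'\big(0,(H'^{x'}-H^x)h+(\cL'-\cL)R\big).
\]
Since $b\in C^{1,1}_b$,
\begin{align*}
|H'^{x'}_t-H^x_t|&\le C(|X'_t-X_t|+|x'-x|+\delta),\\
|(\cL'_t-\cL_t)R_t|&\le C(|X'_t-X_t|+\delta)(1+|R_t|).
\end{align*}
By \eqref{cond}, $\E[\sup_t|R_t|^4|\F_0]\le C$ and $\E[\sup_t|X'_t-X_t|^4|\F_0]\le C(|\xi'-\xi|+\delta)^4$. The conditional Cauchy--Schwarz inequality gives $\|(\cL'-\cL)R\|_{\cH^2}\le C\delta$. Thus $\|R'-R\|_{\cS^2}\le C(|x'-x|+\delta)$. As $\|\gamma'-\gamma\|_2\le C\delta$, we obtain
\[
\big|\E[\gamma'\cdot R'_T]-\E[\gamma\cdot R_T]\big|\le C(|x'-x|+\delta).
\]
This completes the proof of (i).

\emph{Step 3.} We prove (ii). Use the notation \eqref{seq} with $\|\eta_n\|_\infty\le M$, and let $\cL^n,\Gamma^n,\gamma^n$ be attached to $\xi_n$. Set $Y^n=\Gamma(\eta_n,0)$ and $\check Y^n=\Gamma^n(\eta_n,0)$. By \eqref{stab}, the sequences $Y^n$, $\hat Y^n$, $\check Y^n$ are bounded in every $\cS^k$. The remainder $\rho^n$ in \eqref{rho} therefore tends to $0$ in every $\cH^k$, and $\hat Y^n-Y^n\to0$ in every $\cS^k$. Next,
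\[
r_n^{-1}(\check Y^n-Y^n)=\Gamma(0,S^n),\qquad S^n:=r_n^{-1}(\cL^n-\cL)\check Y^n,
\]
and $|S^n_t|\le C(1+|\hat Y^n_t|)(1+|\check Y^n_t|)$. So $\check Y^n-Y^n\to0$ in every $\cS^k$ as well.

Apply \eqref{prob} to $\partial_xb$ at $X_t$, to $\partial_\mu b$ at $(X_t,\tilde X_t)$, and to $\partial_\mu\phi$ at $X_T$. Each difference quotient is then replaced by the derivative in the direction $\hat Y^n$. The error tends to $0$ in probability, and it is bounded in every $L^k$ uniformly in $t$, because these functions are Lipschitz. Replacing $\hat Y^n$ and $\check Y^n$ by $Y^n$, we get $S^n-S(\eta_n)\to0$ in $\cH^2$, and
\[
\frac{\E[\gamma^n\cdot\check Y^n_T]-\E[\gamma\cdot Y^n_T]}{r_n}=\E\Big[\frac{\gamma^n-\gamma}{r_n}\cdot\check Y^n_T\Big]+\ell(S^n)=Q(\eta_n)+o(1).
\]
The sequences were arbitrary. Hence $\frac{d}{dr}G(\xi+r\eta)=\E[\zeta\cdot\eta]+rQ(\eta)+o(r)$, uniformly over $\|\eta\|_\infty\le M$. Integration in $r$ gives (ii).
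\end{proof}

\begin{remark}\label{sharp}
In each of the following examples, $d=1$, $p=2$ and $\Phi_2'(0)$ does not exist. Let $h(x)=x(2+\sin\log|x|)$, with $h(0)=0$. This function is odd, increasing and Lipschitz, and $h(\lambda x)=\lambda h(x)$ for $\lambda=e^{2\pi}$. The time-one map $\Sigma$ of $\dot x=h(x)$ has the same four properties. Moreover $\Sigma(x)/x$ is not constant. Otherwise, a solution of $\dot u=2+\sin u$, the equation for $u=\log x$, would satisfy $u(t+1)=u(t)+c$ with $c\in[1,3]$, making $c$ a period of the sine.

(i) \emph{Assumption \ref{A}(i) cannot be dropped.} Take $b=(h(x),0)$, $T=1$, $\mu_0=\delta_0$, and let $\phi$ be the mean. Then $\Phi_2(r)=\sup_{\|\eta\|_2\le r}\E\Sigma(\eta)$, so $\Phi_2(\lambda r)=\lambda\Phi_2(r)$. Let $c^*=\max_{x>0}\Sigma(x)/x$. Since $\Sigma(x)\le c^*x^+$, we have $\Phi_2(r)\le c^*r$, with equality if $\Sigma(r)=c^*r$. Conversely, if equality holds, a maximizing sequence satisfies $\E\eta_n^+\to r$. Then $\eta_n\to r$ in $L^2$, so $\Sigma(r)=c^*r$. Thus $\Phi_2(r)/r$ is a non-constant periodic function of $\log r$.

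(ii) \emph{Assumption \ref{A}(ii) cannot be dropped.} Take $b(x,\mu)=(h(\int y\,\mu(dy)),1)$, $T=1$ and $\mu_0$ standard Gaussian, and let $\phi$ be the mean. Then $\Phi_2(r)=\Sigma(r)$.

(iii) \emph{The kernel in Example \ref{exkernel} cannot be merely H\"older.} Let $\alpha\in(0,1)$ and $\psi(z)=\operatorname{sign}(z)|z|^\alpha$. Take $b^0(x,\mu)=-\int\psi(x-y)\mu(dy)$ and $b^1=0$. The equation is the gradient flow of a convex $C^1$ functional on $L^2(\F_0)$, so it is well posed and $1$-Lipschitz in the initial datum \cite{Bre}. It preserves the mean and the order of trajectories, and does not increase the distances between them. Let $\mu_0$ be uniform on $[-1,1]$, $\phi(\mu)=\int h\,d\mu$ and $T=8/(1-\alpha)$.

Start from $\xi+\eta$ with $\|\eta\|_2\le r\le1/2$. At least half of the mass lies between the characteristics issued from $-2$ and $2$. Since $\psi$ is increasing and $s^\alpha+t^\alpha\ge(s+t)^\alpha$, their distance $\Delta$ satisfies $\dot\Delta\le-\Delta^\alpha/2$. So they have a common value $c$ at time $T$, and
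\[
|X_T^{\xi+\eta}-c|\le(|\xi+\eta|-2)^+\le|\eta|^2.
\]
Taking expectations gives $|c-\E\eta|\le r^2$ and $G(\xi+\eta)=h(\E\eta)+O(r^2)$. Therefore $\Phi_2(r)=h(r)+O(r^2)$.
\end{remark}

\section{DRO sensitivity for a non-smooth systemic risk model}\label{s5}

We allow different borrowing and lending rates $a_\pm>0$ in the model of \cite{CFS} and \cite[Section 5]{FFGT}. The log-monetary reserve of a representative bank follows
\[
dX_t=\int\psi(y-X_t)\,\mu_t(dy)\,dt+\sigma(X_t)\,dB_t,\qquad\psi(z)=a_+z^+-a_-z^-.
\]
Assume that $\sigma$ is Lipschitz, that $\mu_0\in\cP_2$, and that the singular part of $\mu_0$ does not charge $\{\sigma=0\}$. For example, $\mu_0$ may be an empirical measure with $\sigma\ne0$ at the data points. The tangent process $Y=\Gamma(\eta,0)$ solves
\[
dY_t=\tilde\E\big[\psi'(\tilde X_t-X_t)(\tilde Y_t-Y_t)\big]dt+\sigma'(X_t)Y_t\,dB_t,\qquad Y_0=\eta.
\]
Consider the variance, the mean shortfall $\int(D-y)^+\mu(dy)$ below a level $D$, and the Gini mean difference $\iint|y-z|\,\mu(dy)\mu(dz)$. The variance is flat differentiable for $p=2$ by direct computation, and the other two criteria are covered by Example \ref{exkernel}. Theorem \ref{main} gives $\Phi'_{\bar p}(0)=\|(D_\xi X_T)^*\gamma\|_{\bar q}$, where respectively
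\[
\gamma=2(X_T-\E X_T),\qquad\gamma=-\one_{\{X_T<D\}},\qquad\gamma=2\,\tilde\E[\operatorname{sign}(X_T-\tilde X_T)].
\]
This holds for $\bar p\in[2,\infty]$ in the first case. In the other two it holds for $\bar p\in(1,\infty]$, and moreover $\Phi_1'(0)=\kappa_1$.

Finally, take $a_+=a_-=a$, let $\sigma'$ be bounded and Lipschitz, and let $\phi$ be the variance, as in \cite[Section 5]{FFGT}. With $\mu_0$ as above, Assumption \ref{C}(a) holds without further smoothness. For bounded $\eta$,
\[
Q(\eta)=2\operatorname{Var}(Y_T)+2\operatorname{Cov}(X_T,V_T),
\]
where $V_0=0$ and
\[
dV_t=-aV_t\,dt+\big(\sigma'(X_t)V_t+\sigma''(X_t)Y_t^2\big)dB_t,
\]
with $\sigma''$ defined almost everywhere. Theorem \ref{second} then gives the $r^2$ term of the worst-case variance whenever $\mu_0\in\cP_3$ or $\zeta=0$.

\end{document}
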